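# HOW SLOW CAN NEWTON METHODS BE FOR $L_p$-NORM PROBLEMS WITH $p>2$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li extended the GNCS method and the IRLS method with line search to the problem $\min_x\|A^Tx-b\|_p^p$ with $p>2$. We study the worst case of these two methods, and of Newton's method with Armijo backtracking, for fixed $p>2$, real data and exact arithmetic. For each method and each odd $n\ge3$ we construct a problem with $n$ unknowns and at most $4n^2$ residuals on which, from an open set of starting points, $2^{(n+1)/2}-2$ iterations reduce the objective by less than one per cent. The minimum is below one per cent of the initial value. With polynomially many residuals, exponentially many iterations can also be needed from the least squares starting point (with zero initial multipliers for GNCS). Conversely, $m^{O(\log\log(m\bar\chi_A/\varepsilon))}$ iterations always bring the error in the objective below $\varepsilon$ times the initial objective value. Here $m$ is the number of residuals and $\bar\chi_A$ is Stewart's condition number of the full rank matrix $A$. For $\varepsilon=1/2$ and $\log\bar\chi_A\le L$, where $m\le L\le\exp(m^{1/8})$, the worst case is $m^{\Theta(\log L)}$.

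**Key Words.** linear regression, IRLS, GNCS, Newton method, backtracking, iteration complexity

**Subject Classification.** AMS/MOS: 65K05, 90C25, 90C60.

## 1. Introduction

Let $A$ be an $n\times m$ matrix of rank $n$ and let $p>2$. We consider the estimation problem

$$\min_{x\in\Re^n}\|A^Tx-b\|_p^p. \tag{1.1}$$

The classical approach is to solve a sequence of least squares problems weighted by the $(p-2)$th powers of the current residuals. Up to the length of the step, this is Newton's method ([9], [10], [14]). Li [12] introduced the GNCS method for $p<2$, in which multiplier estimates modify the weights, and compared it with IRLSL, the IRLS method with a line search. In [13] she extended both methods to $p>2$ by adding backtracking. Convergence is inferred there from the general theory of unconstrained minimization. No iteration bound is given, but the random problems reported for $3\le p\le12$ never take more than 13 iterations.

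Polynomial bounds have since been proved for methods that use other weights. Adil, Peng and Sachdeva [2] add a positive constant to the weights and need $O(m^{(p-2)/(2p-2)}\log(m/\varepsilon))$ iterations for fixed $p$. The exponent is $(p-2)/(3p-2)$ in [1] and [6]. It is noted in [2] that, without the added constant, a single step can be arbitrarily poor. This does not decide the complexity of the classical methods. A poor step is caused by a tiny residual, and the step itself enlarges that residual. A very long run therefore requires the iteration to return the same residuals almost to zero again and again. We know of no earlier superpolynomial lower bound for these methods when $p>2$, and of no upper bound comparable with the one proved here.

We show that such runs exist. Thus the convergence result of [13] cannot be improved to a bound polynomial in $m$ and $n$, or even in $m$, $n$ and $\log\bar\chi_A$. It can be improved to a quasi-polynomial bound, and the order of the exponent in that bound is optimal.

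We prescribe the iterates first and fit the problem to them afterwards, as in the examples of slow or failing Newton iterations of Cartis, Gould and Toint [5] and Jarre and Toint [8]. Those examples are free to use general smooth objectives, whereas ours must be a sum of a few $p$th powers of affine functions. The recursive path is in the tradition of Klee and Minty [11]. As in the lower bound for log-barrier methods in [3], the exponential examples involve scales that are doubly exponentially small.

The methods are recalled in §2. The path is defined in §3, and a problem that generates it is constructed in §4. In §5 we move the starting point to the least squares solution. The matching upper bound is proved in §6.

## 2. The methods

Write $r=A^Tx-b$, $\phi(r)=\|r\|_p^p$ and $g=\nabla\phi(r)$, and let $\phi^*$ be the minimum in (1.1). At a point without zero residuals, each method uses a direction

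$$d=-A^T(AEA^T)^{-1}Ag,\qquad E=\mathrm{diag}(p\kappa_i|r_i|^{p-2}). \tag{2.1}$$

**IRLSL** takes $\kappa_i=1$. We denote its direction by $d^I$. The point $r+d^I$ minimizes $\sum_i|r_i|^{p-2}s_i^2$ over all residual vectors $s$.

**Newton's method** takes $\kappa_i=p-1$, so that $d=d^I/(p-1)$.

**GNCS** [13, Figure 6] keeps a multiplier vector $\lambda$, updated by $\lambda\leftarrow Ed+g$. With a constant $0<\gamma<1$ it sets

$$\eta=\max_i\max\Big\{\frac{|r_i(g_i-\lambda_i)|}{\phi(r_0)},\,|\lambda_i|-|g_i|\Big\},\qquad \theta_i=\frac{\eta}{\gamma|g_i|+\eta},\qquad \kappa_i=\Big|p-(1-\theta_i)\frac{\lambda_i}{g_i}\Big|.$$

Since $(1-\theta_i)|\lambda_i/g_i|=\gamma|\lambda_i|/(\gamma|g_i|+\eta)$ and $|\lambda_i|\le|g_i|+\eta$, we have

$$|\kappa_i-p|\le\min\{1,|\lambda_i|/\eta\}. \tag{2.2}$$

Hence $1\le\kappa_i\le p+1$ for all three methods.

The stepsize is the first trial value $\alpha$ for which

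$$\phi(r+\alpha d)<\phi(r)+\sigma\alpha g^Td, \tag{2.3}$$

where $0<\sigma<1/2$ is fixed. By convexity, a positive stepsize passes (2.3) whenever a larger one does. Fix $0<\rho<1$. Newton's method tries $1,\rho,\rho^2,\dots$. GNCS and IRLSL try $\beta^*,1,\breve\alpha,\rho\breve\alpha,\rho^2\breve\alpha,\dots$, where

$$\breve\alpha=\frac{-g^Td}{p^2\|d\|_r^2},\qquad \|d\|_r^2\stackrel{\rm def}{=}\sum_i|r_i|^{p-2}d_i^2 .$$

As $-g^Td=d^TEd$, the number $p\breve\alpha$ is a weighted mean of the $\kappa_i$. The breakpoint trial $\beta^*$ is bounded below by a positive constant by its definition in [13], and we use nothing else about it. Thus $\beta^*,1,\breve\alpha\ge\alpha_{\min}$ for a constant $\alpha_{\min}>0$.

An accepted step that would produce a zero residual is shortened to avoid this, by a factor no smaller than a fixed $\tau\in(0,1)$. Arithmetic is exact, and a run ends only at a solution.

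We measure conditioning by

$$\bar\chi_A=\sup\{\|A^T(AEA^T)^{-1}AE\|_2:\ E\text{ positive diagonal}\}.$$

This number depends only on the range of $A^T$, and it is finite by Stewart's theorem [15]. The letters $c$ and $C$, and the $O$ notation, refer to positive constants that depend only on $p$ and the parameters of the method.

## 3. A path that counts

Fix integers $K\ge2$ and $H\ge1$, and put $\nu=2(K-1)H$. The construction uses a large integer $B$, which is independent of $K$ and $H$. Until $B$ is fixed, constants do not depend on it. We write $o(1)$ for a quantity that tends to zero as $B\to\infty$, uniformly in $K$, $H$ and all indices.

Divide the *letters* $1,\dots,\nu$ into $H$ consecutive groups of $2(K-1)$, called *levels*, and let $h(j)$ be the level of $j$. Level $h$ consists of *pairs* $P_{h,1},\dots,P_{h,K-1}$, in increasing order, each of the form $(i,i+1)$ with $i$ odd. Let $S_0$ be the empty word and define

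$$S_h=S_{h-1}\,P_{h,1}\,S_{h-1}\,P_{h,2}\cdots P_{h,K-1}\,S_{h-1}.$$

The length of $S_h$ is $N_h=2(K^h-1)$. Write $S_H=j_0j_1\cdots j_{N-1}$, where $N=N_H\le2^\nu$. The letters make their first appearances in increasing order.

Let $\mathcal T=\{\rho^i/p:i\ge0\}$ for GNCS and IRLSL, and $\mathcal T=\{\rho^i/(p-1):i\ge0\}$ for Newton's method. To each letter $j$ we assign a number $t_j\in\mathcal T$ that depends only on its level. On level $H$ it is the largest member of $\mathcal T$ not exceeding $B^{-3\nu}$. If it equals $t$ on one level, then on the level below it is the largest member not exceeding $t^{p+1}$.

Let $e_0,\dots,e_\nu$ be the unit vectors of $\Re^{\nu+1}$ and let $\mathbf 1$ be their sum. The path is

$$y^0=e_0,\qquad y^{k+1}=(1-t_{j_k})\,y^k+t_{j_k}e_{j_k}. \tag{3.1}$$

It lies in the unit simplex, and $y^k_0\ge1-Nt_\nu=1-o(1)$. Let $z^j$ be the point reached just after the first occurrence of $j$. Its support is $\{0,\dots,j\}$, and $z^j_j=t_j$.

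The residuals that generate the path will be multiples of linear forms $a^Ty$. We call $a^Ty^k$ the *value* of $a$ at time $k$. We use forms whose values are restored by every pair of a higher level:

$$V_h=\{a:\ a^Tz^i=a_0\text{ for all even }i\text{ with }h(i)>h\},$$

$$U_j=\{a\in V_{h(j)}:\ a_1=\dots=a_{j-1}=0\}.$$

These are linear spaces, and $\mathbf 1\in V_1\subset\dots\subset V_H$.

LEMMA 1. *Let $a_1=\dots=a_{j-1}=0$, $h=h(j)$ and $v=a^Ty^{N_h}$. Then $a\in U_j$ if and only if, for each pair $(i,i+1)$ of level above $h$, there is a number $u_i$ with*

$$t_ia_i=u_i-(1-t_i)v,\qquad t_ia_{i+1}=a_0-(1-t_i)u_i. \tag{3.2}$$

*In that case $a$ takes the same values in every copy of $S_h$, and it takes the values $v,u_i,a_0$ in every occurrence of the pair $(i,i+1)$. For every letter $i$, the number*

$$f_i(a)\stackrel{\rm def}{=}|a^Ty^k|^{p-2}a_i$$

*is then the same at all times $k$ with $j_k=i$.*

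*Proof.* The letter $i$ changes a value $s$ into $(1-t_i)s+t_ia_i$. So $S_h$ carries $a_0$ to $v$, and (3.2) says that the pair carries $v$ through $u_i$ to $a_0$. The word $S_H$ consists of copies of $S_h$ separated by single pairs of higher level. If (3.2) holds, each copy therefore starts at $a_0$, and $a\in U_j$.

Conversely, let $a\in U_j$, and suppose that all copies up to a given one start at $a_0$. The next pair starts at $v$, as it did at its first occurrence, where it ended at $a_0$. Hence it satisfies (3.2), and the next copy starts at $a_0$. Induction gives (3.2) for all pairs.

The last assertion follows because a letter of level $h$ occurs once in $S_h$, and $a_i=0$ on the lower levels. ∎

The number $v$ involves no coordinate above level $h$. A member of $U_j$ is therefore specified by choosing freely $a_0$, the $a_i$ with $i\ge j$ on level $h(j)$, and the *intermediate values* $u_i$.

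To control $\bar\chi_A$ we take the forms from a lattice. Define a matrix $M$ by

$$(Ma)_0=a_0,\qquad (Ma)_j=\frac{1}{1-z^j_0}\sum_{i=1}^jz^j_ia_i\quad(j\ge1).$$

It is lower triangular and nonnegative, and $M\mathbf 1=\mathbf 1$. Its diagonal entries are at least $1/N$, because $1-z_0^j\le Nt_j$. Forward substitution gives $\|M^{-1}\|_\infty\le(2N)^\nu$. Set

$$\zeta=t_1^{p/(p-2)},\qquad Q=\lceil(N+2)(2N)^\nu/\zeta\rceil,\qquad \Gamma=\{a:\ QMa\text{ is integral}\}.$$

LEMMA 2. *Every $a\in U_j$ is a convex combination of points of $U_j\cap\Gamma$ that are within $\zeta$ of $a$ in the maximum norm. Within the same distance there is a point of $U_j\cap\Gamma$ whose values at times $0,\dots,N$ are all nonzero.*

*Proof.* In the coordinates $\hat a=Ma$, the space $U_j$ is given by $\hat a_1=\dots=\hat a_{j-1}=0$ and by $\hat a_i=\hat a_0$ for even $i$ above level $h(j)$. Rounding the free coordinates up and down to multiples of $1/Q$ proves the first claim.

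No form $a\mapsto a^Ty^k$ vanishes identically on $U_j$. Indeed, take $a_0=1$, zeros on level $h(j)$, and all $u_i=1$. By (3.2) this vector is nonnegative, so its values are positive. The product of the $N+1$ forms is thus a nonzero polynomial of degree $N+1$ on $U_j$. It cannot vanish on a grid with $N+2$ consecutive multiples of $1/Q$ in each free coordinate. Such a grid around $a$ lies within $\zeta$ of $a$. ∎

## 4. The lower bound

We look for forms $a$ and weights $\omega_a>0$ such that

$$\sum_a\omega_af_j(a)\,a=\mu_j\mathbf 1,\qquad \mu_j\stackrel{\rm def}{=}B^{j-\nu-1},\qquad j=1,\dots,\nu. \tag{4.1}$$

These equations will make $e_{j_k}$ the weighted least squares solution at $y^k$. There are only $\nu(\nu+1)$ of them, but by Lemma 1 they govern all $N$ steps.

Two kinds of forms are needed. An *anchor of rank $j$* is a point of $U_j\cap\Gamma$ with $1/2\le a_i\le2$ for $i=0$ and for $i\ge j$. Its values lie in $[1/4,2]$. Hence $|f_i(a)|\le C$ for all $i$, and $f_j(a)\ge1/C_1$ with $C_1=2\cdot4^{p-2}$.

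Since $p>2$, we can fix $\vartheta$ and $\bar u$ with $2^{1/(p-1)}<\vartheta<2$ and $(2-\vartheta)\bar u>3$. Consider the members of $U_j$ with

$$a_0=0,\qquad a_j=1/t_j,\qquad a_i=\pm1\quad(i>j,\ h(i)=h(j)),\qquad u_i\in\{2,-1,\tfrac12,\bar u,-\vartheta\bar u\}.$$

Within a copy of $S_{h(j)}$, such a form has value $0$ until the letter $j$ is applied, and value $1+o(1)$ afterwards. A *blocker of rank $j$* is a point of $U_j\cap\Gamma$ that is within $\zeta$ of one of these forms and has no zero value. Its values are bounded by $C$, and they are at most $\zeta$ in modulus when $j_k=j$. Moreover,

$$|t_ja_j-1|\le t_j\zeta,\qquad |a_i|\le C/t_i\ \text{ if }h(i)>h(j),\qquad |a_i|\le2\ \text{ for all other }i\ne j. \tag{4.2}$$

LEMMA 3. *For large $B$ and any signs $s_i=\pm1$, $i>j$, there are three blockers of rank $j$ over which the mean of $s_if_i(a)$ is at least $1/2$ for every $i>j$.*

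*Proof.* We choose the free parameters and then round by Lemma 2. On level $h(j)$ take $a_i=s_i$, which gives $f_i(a)=s_i+o(1)$. For a pair of higher level, (3.2) gives

$$t_if_i(a)=u_i-1+o(1),\qquad t_if_{i+1}(a)=-|u_i|^{p-2}u_i+o(1). \tag{4.3}$$

The sign patterns $(+,-)$, $(-,+)$ and $(-,-)$ are obtained by giving all three blockers the intermediate value $2$, $-1$ and $1/2$, respectively. For $(+,+)$ use the values $\bar u,\bar u,-\vartheta\bar u$. Up to $o(1)$, the two means are then $(2-\vartheta)\bar u/3-1>0$ and $(\vartheta^{p-1}-2)\bar u^{p-1}/3>0$. The choices for different pairs are independent, and $t_i=o(1)$. ∎

Fix a constant $\bar\omega$ with

$$\rho^{p-1}p(1-\sigma)<\bar\omega<p(1-\sigma). \tag{4.4}$$

When $\rho\le1/2$ we take $\bar\omega=1$, which is allowed because $p2^{1-p}<1<p/2$.

A *family of rank $j$* is a finite list of blockers and anchors of rank $j$ with positive weights, subject to two conditions. The total weight of the blockers is within $t_1^2$ of $\bar\omega t_j$, and that of the anchors is at most $(C_1+1)\mu_j$. The *matrix* of the family has entries $\sum_a\omega_af_i(a)a_l$ for $1\le i\le\nu$ and $0\le l\le\nu$.

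Rows and columns $1,\dots,j-1$ of this matrix vanish. Outside the positions $(i,j)$ with $i>j$, the blockers contribute only $O(t_\nu)$. In row $j$ their contribution is at most $Ct_j\zeta^{p-2}/t_j^2\le Ct_1$. In later rows, by (4.2), it is at most $Ct_j/t^2\le Ct$, where $t$ is the number assigned to the next level, or at most $Ct_j$ if there is no next level. The anchors contribute $O(\mu_j)$ everywhere. Since $t_\nu\le\mu_1/B$, we obtain

$$\text{all entries except }(i,j),\ i>j,\text{ are }O(\mu_j). \tag{4.5}$$

LEMMA 4. *For large $B$ there are families of ranks $1,\dots,\nu$ that together satisfy (4.1). Each has at most $4\nu+2$ members, and all weights lie in $[t_1^6,1]$.*

*Proof.* The matrices must add up to $\mu\mathbf 1^T$. Suppose that the families of rank below $j$ have been chosen, and that the sum $D$ of their matrices is correct in rows and columns $1,\dots,j-1$. By (4.5), every other entry of $D$ is $O(\mu_1+\dots+\mu_{j-1})=o(\mu_j)$.

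We make row $j$ and column $j$ correct. Later families do not affect them. At most $2\nu$ entries are involved. Let $F(a)$ be the vector of contributions to these entries from a form $a$ of unit weight.

*Step 1: a reserve.* There are finitely many blockers and anchors of rank $j$. Among their vectors $F(a)$, choose a basis of maximal volume for the span. By Cramer's rule, every $F(a)$ has coefficients in $[-1,1]$ in this basis. Give each of the at most $2\nu$ basis forms the weight $t_1^5$, and add their contributions to $D$. The entries change by at most $C\nu t_1^3=o(\mu_j)$.

*Step 2: the row.* Fix signs $s_i$ for $i>j$, and add the three blockers of Lemma 3, each with weight $\bar\omega t_j/3$. Let $q$ be $\mu_j\mathbf 1$ minus the resulting row $j$. It is a linear combination of $\mathbf 1$ and forms of rank at most $j$, so $q\in V_{h(j)}$. By the induction hypothesis $q_1=\dots=q_{j-1}=0$. Thus $q\in U_j$, and its other coordinates equal $\mu_j(1+o(1))$.

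By Lemma 2, $q/\mu_j$ is a convex combination $\sum\pi_aa$ of anchors of rank $j$. Add these anchors with weights $\mu_j\pi_a/f_j(a)$. Their total weight is at most $C_1\mu_j$, and row $j$ is now exactly correct.

*Step 3: the column.* Let $i>j$. By (4.2), the three blockers contribute to entry $(i,j)$ the mean of $\bar\omega f_i(a)$, up to an error $O(\zeta)$. All other contributions are $o(1)$, and so is the target $\mu_i$. The error in this entry therefore has the strict sign $s_i$.

As the signs vary, we obtain an error vector in every open orthant. The convex hull of these vectors contains the origin, since no linear functional is positive on all of them. Take the corresponding convex combination of the weighted lists from Step 2. It makes both the row and the column correct. Its blocker weight is $\bar\omega t_j$ and its anchor weight is at most $C_1\mu_j$. For $j=\nu$ this step is not needed.

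*Step 4: pruning.* By Carathéodory's theorem for cones, this list can be reduced to at most $2\nu+2$ forms without changing $\sum\omega_aF(a)$ or the two total weights. Delete the forms of weight below $t_1^5/(4\nu+4)$, and restore $\sum\omega_aF(a)$ by adjusting the reserve. Each reserve weight changes by at most $t_1^5/2$.

The remaining forms and the reserve number at most $4\nu+2$, and their weights lie in $[t_1^6,1]$. The two total weights differ from those in Step 3 by at most $4\nu t_1^5\le t_1^2$. So these forms make up a family of rank $j$. ∎

We now define the problem. Add the form $e_0$ with weight $B^{-2}$. This leaves (4.1) intact, because $f_j(e_0)=0$ for every letter $j$. The unknowns are a scalar $\xi$ and a point $y$ of the hyperplane $\mathbf 1^Ty=1$, with coordinates $y_1,\dots,y_\nu$. The residuals are $\xi$ and the numbers $\omega_a^{1/p}a^Ty$, so that

$$\phi=|\xi|^p+\sum_a\omega_a|a^Ty|^p. \tag{4.6}$$

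Here $n=\nu+1$ and $m\le\nu(4\nu+2)+2\le4n^2$. The matrix has full rank, since $e_0$ and one blocker of each rank span $\Re^{\nu+1}$.

LEMMA 5. *Let $r$ be the residual vector at $(y^k,\xi)$, where $\xi=1-o(1)$, and let $j=j_k$. Then $r+d^I$ is the residual vector at $(e_j,0)$. The function $\Phi(s)=\phi(r+st_jd^I)$ satisfies*

$$\frac{\Phi'(s)}{pt_j}=\bar\omega s^{p-1}-1+o(1)\qquad\text{uniformly for }0\le s\le2/\rho. \tag{4.7}$$

*Proof.* The weighted least squares problem separates, and its solution has $\xi=0$. By (4.1), the gradient of $\sum_a\omega_a|a^Ty^k|^{p-2}(a^Ty)^2$ at $y=e_j$ is $2\mu_j\mathbf 1$. This is normal to the hyperplane, which proves the first claim.

The residual $\xi$ contributes $-1+o(1)$ to the left side of (4.7). A form $a$ contributes

$$\omega_a|w|^{p-2}w\,(a_j-a^Ty^k),\qquad w=a^Ty^k+st_j(a_j-a^Ty^k).$$

In every case $|a_j|\le C/t_j$, so $|w|\le C$. The anchors and $e_0$ have bounded coordinates and total weight $o(1)$. By (4.2), the blockers of a rank $i\ne j$ contribute $O(t_i)$ if $h(i)\ge h(j)$, and $O(t_i/t_j)$ otherwise. Both bounds are $O(t_\nu)$, and $\nu t_\nu=o(1)$.

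For the blockers of rank $j$ we have $w=s+o(1)$ and $a_j-a^Ty^k=(1+o(1))/t_j$. Their total weight is $(\bar\omega+o(1))t_j$, and (4.7) follows. ∎

THEOREM 6. *Fix $p>2$, one of the three methods, and its parameters. For all integers $K\ge2$ and $H\ge1$ there is a problem (1.1) with*

$$n=2(K-1)H+1,\qquad m\le4n^2,\qquad \log\bar\chi_A\le C(p+1)^Hn^3,$$

*and a nonempty open set of starting points (of pairs $(x_0,\lambda_0)$ for GNCS), such that after $N=2(K^H-1)$ iterations*

$$\phi(r_N)>0.99\,\phi(r_0),\qquad\text{although}\qquad \phi^*<0.01\,\phi(r_0). \tag{4.8}$$

*No residual vanishes at these iterates. If $\rho\le1/2$, each of the $N$ stepsizes is within one per cent of the exact minimizer along its direction.*

*Proof.* **IRLSL and Newton's method.** Start (4.6) at $(y^0,1)$. In the situation of Lemma 5, integration of (4.7) gives

$$\Phi(s)-\Phi(0)-\sigma s\Phi'(0)=st_j\big(\bar\omega s^{p-1}-p(1-\sigma)+o(1)\big).$$

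For large $B$, (4.4) makes this strictly negative at $s=1$ and strictly positive at $s=1/\rho$. So the step $t_jd^I$ passes (2.3), and every step $td^I$ with $t\ge t_j/\rho$ fails. The failing steps include all trials with $\alpha\ge\alpha_{\min}$. Since $t_j\in\mathcal T$, backtracking selects exactly $t_jd^I$.

By induction the iterates are $(y^k,\xi_k)$ with $\xi_k=y^k_0=1-o(1)$. No residual vanishes at these points, so no step is shortened. The sum in (4.6) is $o(1)$ along the path, and setting $\xi=0$ shows that $\phi^*=o(1)$. This gives (4.8). If $\bar\omega=1$, then (4.7) places the exact minimizer at $s=1+o(1)$. We now fix $B$ large enough for all the preceding estimates.

**GNCS.** Multiply $b$ and $x_0$ by $\epsilon>0$ and take $\lambda_0=0$. Let $\bar r_k$ be the IRLSL iterates of the unscaled problem. We claim that, as $\epsilon\to0$, the vector $r_k/\epsilon$ tends to $\bar r_k$, and $\lambda_k/\epsilon^{p-1}$ tends to a limit whose $\xi$-component is zero. This holds for $k=0$.

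Assume the claim for some $k<N$. The $\xi$-term in the definition of $\eta$ tends to $p\xi_k^p/\phi(\bar r_0)>0$, while $\lambda_k\to0$. By (2.2), every $\kappa_i$ tends to $p$. Hence $d/\epsilon\to d^I/p$ and $\breve\alpha\to1$, and the backtracking steps divided by $\epsilon$ tend to $(\rho^i/p)d^I$. The test (2.3) is homogeneous and the two inequalities above are strict. So for small $\epsilon$ the same exponent $i$ is selected as for IRLSL, and $r_{k+1}/\epsilon\to\bar r_{k+1}$. Finally,

$$\lambda_{k+1}/\epsilon^{p-1}\to p\,\mathrm{diag}(|\bar r_k|^{p-2})(\bar r_k+d^I),$$

whose $\xi$-component is zero. This proves the claim, and we fix a sufficiently small $\epsilon$.

**Openness.** Near the run just described, the directions, the multipliers and $\breve\alpha$ depend continuously on the current state. Each stepsize is determined by two strict inequalities, and the run is finite. The conclusions therefore hold on a neighborhood of the starting point.

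**The condition number.** Put $v'=M^{-T}v$. Then $a^Tv=(Ma)^Tv'$ and $\mathbf 1^Tv=\mathbf 1^Tv'$. The range of $A^T$ is consequently the range of $\Omega X$, where $\Omega=\mathrm{diag}(1,(\omega_a^{1/p})_a)$ and $X$ is block diagonal. One block of $X$ is the entry $1$ belonging to $\xi$. The other has the rows $Q\big((Ma)_i-(Ma)_0\big)_{i=1}^\nu$. Thus $X$ is integral, with entries bounded by $CQ/t_1$.

A weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [4]. By Cramer's rule, every weighted projection onto the range of $X$ therefore has norm at most $m(CnQ/t_1)^n$. The weighted projections onto the range of $\Omega X$ are the conjugates of these by $\Omega$. Hence

$$\bar\chi_A\le t_1^{-3}\,m\,(CnQ/t_1)^n.$$

By construction $\log(1/t_1)\le C(p+1)^Hn$ and $\log Q\le Cn^2+C\log(1/t_1)$. The stated bound follows. ∎

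For $K=2$ the theorem gives $N=2^{(n+1)/2}-2$ for every odd $n\ge3$.

## 5. The least squares starting point

The usual starting point, in [13] and elsewhere, is the least squares solution. It does not prevent exponential behavior. To show this we use the following operation.

Replace a form of weight $\omega$ by $R\ge2$ copies with weights $\pi_1\omega,\dots,\pi_R\omega$, where $\pi_i>0$ and $\sum\pi_i=1$. This *splitting* changes neither the objective nor the IRLS direction, as functions of $x$. But it multiplies the weight of the form in $\|r\|_2^2$ by $\sum\pi_i^{2/p}$, which can be any number in $(1,R^{1-2/p}]$.

THEOREM 7. *Fix $p>2$, one of the three methods, and its parameters. For every even $n\ge2$ there is a problem (1.1) with $m\le n^C$ for which the run from the least squares solution (with $\lambda_0=0$ for GNCS) satisfies (4.8) with $N=2^{n/2}-1$.*

*Proof.* Take $K=2$ and $H=n/2$, so that $\nu=n$, and again let $B$ be large. We make three changes to the construction.

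First, include the form $e_0+2e_\nu\in U_\nu$ with weight $B^{-2}$, adding it to $D$ before the last stage of Lemma 4. It changes only the entries $(\nu,0)$ and $(\nu,\nu)$, by $o(\mu_\nu)$. The proofs of Lemmas 4 and 5 are unaffected.

Second, add $B$ residuals equal to $(\xi-2)/\sqrt B$. The least squares value of $\xi$ becomes $1$, and $\phi$ gains the term $B^{1-p/2}|\xi-2|^p$. At $\xi=1-o(1)$, the weighted least squares value of $\xi$ is now $o(1)$ instead of $0$. So (4.7) still holds, and $\xi$ remains $1-o(1)$ along the run.

Third, start at $\xi=1$ and $y^*=z^{\nu-1}$, in the middle of the top pair. Restrict $y$ to the affine hull of $y^*$ and the points $e_j$, $j\in I=\{1,\dots,\nu-2,\nu\}$. This hull contains the remaining $2^H-1$ steps of the path and their targets, so these steps are unchanged. There are now $n$ unknowns.

It remains to make $y^*$ the least squares solution. With $u(a)=a^Ty^*$, the normal equations are

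$$\sum_a\omega_a^{2/p}\,u(a)\,\big(a_j-u(a)\big)=0,\qquad j\in I.$$

For $j\ne\nu$, multiply equation $j$ by $t_j^{1-2/p}$. Let $\ell(a)\in\Re^I$ be the resulting contribution of $a$, and put $\kappa_0=\min\{2/p,1-2/p\}$. Recall that $t_i\le t_j^{p+1}$ when $h(i)<h(j)$. Together with (4.2), this gives the following estimates in the maximum norm.

- A blocker of rank $j\le\nu-2$ has $1/3\le|u(a)|\le C$ and $\ell(a)=(\omega_a/t_j)^{2/p}\big(u(a)e_j+O(t_\nu^{\kappa_0})\big)$.
- The forms $e_0+2e_\nu$ and $e_0$ have $\ell(a)=B^{-4/p}\big(\pm(1+o(1))e_\nu+O(t_\nu^{\kappa_0})\big)$, with opposite signs.
- Every form has $\|\ell(a)\|_\infty\le C$. For blockers of rank $\nu$ this uses $|u(a)|\le\zeta$.

Let $j\le\nu-2$. Entry $(\nu,j)$ of (4.1), combined with (4.3) and (4.5), shows that $\sum\omega_a|u(a)|^{p-2}u(a)=o(t_j)$, where the sum is over the blockers of rank $j$. Each sign of $u(a)$ therefore carries weight at least $ct_j$. For each sign, some single blocker has weight at least $ct_j/\nu$.

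Since $\nu t_\nu^{\kappa_0}=o(1)$, we can now fix $B$ so that the following holds. For each $j\in I$ and each sign, some $\ell(a)$ is a multiple, by a factor at least $c/\nu$, of a vector within $1/2$ of $\pm e_j$ in the $1$-norm.

Given a vector $w$, subtract for each $j$ the approximation to $\mathrm{sgn}(w_j)e_j$ multiplied by $|w_j|$. The remainder has at most half the $1$-norm of $w$. Repeating this writes $w$ as a nonnegative combination of the $\ell(a)$, with coefficients at most $C\nu\|w\|_1$.

Apply this to $w=-\sum_a\ell(a)$, for which $\|w\|_1\le C\nu^3$. We obtain factors $\Lambda_a\in[1,C\nu^4]$ with $\sum_a\Lambda_a\ell(a)=0$. Splitting realizes these factors with at most $n^C$ residuals in all, and the normal equations then hold.

The argument for (4.8) is as in Theorem 6. For GNCS, scaling $b$ also scales the least squares solution. The $\xi$-component of the limit of $\lambda_k/\epsilon^{p-1}$ is now $o(1)$ instead of zero, so $\eta$ is still bounded away from zero. The rest of the proof is the same. ∎

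## 6. A matching upper bound

In the examples, a residual that has blocked one step is reset only by steps that make much more progress. We now show that a restriction of this kind holds in every run.

We use the known estimate (see, e.g., [1])

$$c\big(\|s\|_r^2+\|s\|_p^p\big)\le\phi(r+s)-\phi(r)-g^Ts\le C\big(\|s\|_r^2+\|s\|_p^p\big). \tag{6.1}$$

By homogeneity it suffices to check it for one coordinate with $r=0$ or $r=1$. The ratio of the two expressions is then continuous and positive for $s\neq0$, with finite positive limits at $0$ and $\pm\infty$.

LEMMA 8. *Let one of the methods take the step $s=\alpha d$ from a nonoptimal point $r$. Put $G=\phi(r)-\phi^*$ and $\Delta=\phi(r)-\phi(r+s)$. There is a constant $c_1>0$ such that*

1. $\|s\|_r^2\le C\Delta^2/G$;
2. *if $\Delta\le c_1G$, then* $\|s\|_p^p\ge c\Delta$;
3. $\Delta/G\ge cG/(m\bar\chi_A^2\,\phi(r))$.

*Proof.* Let $\delta=-g^Td=d^TEd$, which is within constant factors of $\|d\|_r^2$. Let $r+v$ be optimal. The vector $Ed+g$ is orthogonal to the range of $A^T$, so $-g^Tv=d^TEv\le C\sqrt\delta\,\|v\|_r$. By (6.1),

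$$G\le C\sqrt\delta\,\|v\|_r-c\|v\|_r^2\le C\delta .$$

Convexity and (2.3) give $\sigma\alpha\delta\le\Delta\le\alpha\delta$. Hence $\alpha\le C\Delta/G$, and $\|s\|_r^2\le C\alpha^2\delta\le C\Delta^2/G$. This is part 1.

Suppose that $\Delta\le c_1G$ with $c_1$ small. Then $\alpha<\tau\alpha_{\min}$, so backtracking has rejected a stepsize $\alpha'\le\alpha/(\tau\rho)$. By (6.1),

$$(1-\sigma)\alpha'\delta\le C\big(\alpha'^2\delta+\alpha'^p\|d\|_p^p\big).$$

For small $c_1$ the first term on the right can be absorbed into the left side. This leaves

$$\delta\le C\alpha^{p-1}\|d\|_p^p. \tag{6.2}$$

Multiplication by $\alpha$ proves part 2.

Part 3 is immediate if $\Delta>c_1G$. Otherwise, note that $E^{-1}g$ has components $r_i/\kappa_i$. Thus $\|d\|_p\le\|d\|_2\le\bar\chi_A\sqrt m\,\|r\|_p$. From (6.2) we obtain

$$\frac\Delta G\ge c\alpha\ge c\Big(\frac{G}{\phi(r)}\Big)^{1/(p-1)}(\bar\chi_A\sqrt m)^{-p/(p-1)},$$

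which implies part 3 because $p>2$. ∎

THEOREM 9. *Fix $p>2$, one of the three methods, and its parameters. Let $m\ge2$ and $0<\varepsilon\le1/2$. On any problem (1.1) with at most $m$ residuals, and from any start without zero residuals, $\phi(r_k)-\phi^*\le\varepsilon\phi(r_0)$ holds for some*

$$k\le m^{C\log\log(m\bar\chi_A/\varepsilon)}.$$

*Proof.* Consider the steps that begin with $G>\varepsilon\phi(r_0)$. Divide them into $O(\log(1/\varepsilon))$ phases, in each of which $G$ stays above half its initial value. It suffices to bound the length of one phase.

The estimates of Lemma 8 are homogeneous, so we may normalize the residuals to have $1/2<G\le1$ at the start of each step of the phase. The decreases then sum to at most $1$. Each is at least $\Delta_{\min}=c\varepsilon/(m\bar\chi_A^2)$.

We follow the quantities $\psi_i=|r_i|^{p/2}$. By convexity, a step lowers $\psi_i$ by at most $\frac p2|r_i|^{p/2-1}|s_i|$. Part 1 of the lemma gives:

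(a) *A step with decrease $\Delta$ lowers each $\psi_i$ by at most $C_2\Delta$.*

Let $T_0=c_2m^{-6}$, where $c_2$ is small, and suppose that $\Delta\le T_0$. By part 2, some index $i$ has $|s_i|^p\ge c\Delta/m$. By part 1, $|r_i|^{p-2}s_i^2\le C\Delta^2$. Together these give

$$\psi_i\le C\Delta(m\Delta)^{1/(p-2)}\le\Delta.$$

In particular $|r_i|^p\le\Delta^2\le|s_i/2|^p$, and so $|r_i+s_i|\ge|s_i|/2$. We have shown:

(b) *A step with $\Delta\le T_0$ raises some $\psi_i$ from at most $\Delta$ to at least $c_3\sqrt{\Delta/m}$.*

The constants $C_2$ and $c_3$ do not depend on $c_2$.

Put $T_{l+1}=T_l^{3/2}$. An *$l$-block* is a sequence of consecutive steps of the phase, all with $\Delta\le T_l$. Call a step in it *large* if $\Delta>T_{l+1}$. We claim that an $l$-block has at most $m$ large steps, and that its total decrease is at most $2mT_l$.

The claim is trivial once $T_l<\Delta_{\min}$, and we use downward induction on $l$. An $l$-block with at most $m$ large steps has total decrease at most

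$$mT_l+(m+1)\,2mT_{l+1}\le2mT_l .$$

Suppose that a block has $m+1$ large steps. Two of the first $m+1$ share the index $i$ in (b). The steps between these two form a block with fewer than $m$ large steps, so their total decrease is at most $2mT_l$. By (a) and (b),

$$c_3\sqrt{T_{l+1}/m}\le T_l+2C_2mT_l.$$

This implies $c_3\le(1+2C_2)\,m^{3/2}T_0^{1/4}$, which is false for small $c_2$. The claim follows.

Let $n_l$ be the greatest length of an $l$-block. Then $n_l+1\le(m+1)(n_{l+1}+1)$, and $n_l=0$ for some $l\le C\log\log(m\bar\chi_A/\varepsilon)$. At most $1/T_0$ steps of the phase have $\Delta>T_0$. The phase therefore has at most $(1+1/T_0)(m+1)^l$ steps, which proves the theorem. ∎

Let $\mathcal N(m,L)$ be the largest number of iterations needed to reach $\phi(r_k)-\phi^*\le\phi(r_0)/2$. The maximum is over all problems with at most $m$ residuals and $\log\bar\chi_A\le L$, and over all starts without zero residuals.

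COROLLARY 10. *Fix $p>2$, one of the three methods, and its parameters. If $m$ is sufficiently large and $m\le L\le\exp(m^{1/8})$, then*

$$m^{c\log L}\le\mathcal N(m,L)\le m^{C\log L}.$$

*Proof.* The upper bound is Theorem 9. For the lower bound, apply Theorem 6 with

$$K=\lfloor m^{1/8}\rfloor,\qquad H=\Big\lfloor\frac{\log L}{8\log(p+1)}\Big\rfloor .$$

Then $n\le m^{1/4}$, so there are at most $4\sqrt m\le m$ residuals. Also $\log\bar\chi_A\le CL^{1/8}m^{3/4}\le L$. More than $2(K^H-1)\ge m^{c\log L}$ iterations are required. ∎

## 7. Conclusion

For every fixed $p>2$, the GNCS, IRLSL and backtracking Newton methods can need exponentially many iterations, even from the least squares solution. In terms of $m$ and $\log\bar\chi_A$, their worst case is quasi-polynomial and not polynomial. Some modification of the methods, such as the changes of weights in [2] and [6], is therefore necessary for a polynomial bound in these parameters.

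The lower bounds have three limits. First, the examples use finely tuned real data, and we claim no lower bound in terms of the bit length of rational input. Second, the open sets of starting points may be extremely small, and for GNCS the vector $b$ is scaled down. The results are thus compatible with the fast convergence observed in [13], and more recently for a regularized Newton method in [7]. Third, although the steps in Theorem 6 are nearly exact when $\rho\le1/2$, the construction uses the discreteness of backtracking and does not cover an exact line search.
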